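# Short proofs on returning to wrong conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlucci, Jain, Kinber and Stephan showed that explanatory and behaviourally correct learners must sometimes return to an abandoned wrong conjecture, but never need to return to one containing elements outside the target language. They also showed that, in explanatory learning, forbidding returns to wrong conjectures is as restrictive as forbidding all returns. We give short, self-contained proofs of these results at full strength. The only facts assumed are the s-m-n theorem, padding and the limit lemma.

## 1 Introduction

Children often master a task, lose it and master it again, a pattern known as *U-shaped learning* [15]. In Gold's model of language learning [9] one can ask whether such detours can be eliminated. The two standard criteria are **TxtEx**, where the learner must settle on one correct grammar, and **TxtBc**, where all but finitely many of its grammars must be correct.

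Osherson, Stob and Weinstein [12] called a learner *decisive* if it never comes back to a language it has given up. Fulk, Jain and Osherson [8] proved that this restricts **TxtBc**-learning. Baliga, Case, Merkle, Stephan and Wiehagen [1] found a class in **TxtEx** with no decisive learner, even in the **TxtBc** sense. Kötzing and Palenta [10] later reproved the restriction on **TxtEx** by a priority argument.

Carlucci, Jain, Kinber and Stephan [3] studied weaker requirements, among them **WrD**, which forbids returning to a wrong conjecture, and **OID**, which forbids returning to an *overinclusive* conjecture, that is, one not contained in the target. They established the following.

(a) **WrDEx** = **DecEx** [3, Theorem 21].

(b) **TxtEx** ⊈ **WrDBc** [3, Theorem 34].

(c) **OIDBc** = **TxtBc** [3, Theorem 48].

They designate (a) and (c) as main results, while (b) gives their leading conclusion that returns to wrong conjectures are necessary. We prove all three, together with the companion result **OIDEx** = **TxtEx** [3, Theorem 22].

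The proof of (a) in [3] has three cases and imports two constructions of decisive learners from [1]. The companion result needs a further construction, based on Fulk's prudence theorem [7]. Here one construction serves for both, and no normal form is assumed. It combines the classical search for a locking sequence [2,7], in the form used in [10], with the *poisoning* of refuted conjectures [1,4,10].

For (b), the class is taken in [3] from [1]. We give a streamlined version of the diagonalization. It keeps two earlier ideas: trapping a learner between a finite set and its own overgeneralization [8], and sorting languages by their least missing number [1,10]. One greedy assignment, modelled on Post's simple set [13], resolves all conflicts, and no requirement is ever injured.

The proof of (c) in [3] imports a normal form of Kurtz and Royer [11] and uses two lemmas to synchronize the enumerations of infinitely many grammars. We keep its plan, including the marking of finite conjectures by their size. The two lemmas become unnecessary once one observes that locking is a $\Pi_2$ property. The normal form is replaced by a short voting argument, whose rule is in substance known from work on partially set-driven learners (see [6]).

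Sections 2 and 3 give the definitions. Section 4 proves (a) and the companion result, and Section 5 proves (b) and (c).

## 2 Notation and Preliminaries

Let $\mathcal N=\{0,1,2,\ldots\}$ and $I_k=\{x\mid x<k\}$. The symbol $\subset$ means proper inclusion. Cantor's pairing function $\langle\cdot,\cdot\rangle$ is one-one, increases in each argument and satisfies $\langle i,j\rangle\ge j$. We fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions. The domain of $\varphi_i$ is $W_i$, and $i$ is a *grammar* for it. A *language* is a recursively enumerable (r.e.) set, and $K$ is the halting problem.

We use three textbook facts [14].

- (s-m-n) Grammars for a uniformly r.e. family can be computed from its parameters.
- (Padding) There is a one-one recursive function $\mathrm{pad}$ with $\varphi_{\mathrm{pad}(i,j)}=\varphi_i$.
- (Limit lemma) Every total $K$-recursive function is the pointwise limit of a uniformly recursive sequence of total functions.

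The letters $\alpha,\beta,\gamma,\rho,\sigma,\tau$ denote finite sequences over $\mathcal N\cup\{\#\}$, where $\#$ is a pause. We write $\lambda$ for the empty sequence, $|\sigma|$ for length, $\sigma\tau$ for concatenation and $\sigma\subseteq\tau$ for the prefix relation. Sequences are identified with their codes under a recursive bijection with $\mathcal N$, and $\le$ compares codes.

The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$, and $\mathrm{SEG}(L)=\{\sigma\mid\mathrm{content}(\sigma)\subseteq L\}$. A *text* for $L$ is an infinite sequence $T$ with content $L$. Its prefix of length $n$ is $T[n]$. As in [3], a *learner* $\mathbf M$ is taken to be a total recursive map from sequences to grammars. It *conjectures* $W_{\mathbf M(\sigma)}$ on $\sigma$.

**Definition 1** [5,9] Let $\mathcal L$ be a class of languages.

(a) $\mathbf M$ **TxtBc**-*identifies* $\mathcal L$ if, for every $L\in\mathcal L$ and every text $T$ for $L$, it conjectures $L$ on all but finitely many $T[n]$.

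(b) $\mathbf M$ **TxtEx**-*identifies* $\mathcal L$ if, in addition, $\mathbf M(T[n])$ is eventually constant on each such text.

The name of a criterion also denotes the collection of classes identifiable under it.

**Lemma 2** (Based on [2]) *If $\mathbf M$ **TxtBc**-identifies $\mathcal L$ and $L\in\mathcal L$, then there is an $\alpha\in\mathrm{SEG}(L)$ with $W_{\mathbf M(\alpha\tau)}=L$ for all $\tau\in\mathrm{SEG}(L)$.*

**Proof.** Otherwise every sequence in $\mathrm{SEG}(L)$ has an extension in $\mathrm{SEG}(L)$ on which $\mathbf M$ does not conjecture $L$. Alternately pass to such an extension and append the next entry of a fixed text for $L$. This builds a text for $L$ on which $\mathbf M$ is wrong infinitely often. ∎

We call such an $\alpha$ a *locking sequence* for $L$.

## 3 Decisive and related criteria of learning

**Definition 3** $\mathbf M$ *returns to $B$ on $\gamma$* if there are $\sigma\subset\tau\subset\gamma$ with
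$$W_{\mathbf M(\sigma)}=W_{\mathbf M(\gamma)}=B\ne W_{\mathbf M(\tau)}.$$
It returns to $B$ on a text if it does so on some prefix of that text.

**Definition 4** [3,12] Let $\mathbf J\in\{\mathbf{Ex},\mathbf{Bc}\}$. A class $\mathcal L$ belongs to **DecJ**, **WrDJ** or **OIDJ** if it has a **TxtJ**-learner which, on every text for every $L\in\mathcal L$, respectively

(a) returns to no set;

(b) returns to no set $B\ne L$;

(c) returns to no set $B\not\subseteq L$.

Thus **DecJ** ⊆ **WrDJ** ⊆ **OIDJ** ⊆ **TxtJ**. The next observation is the idea behind [3, Lemma 20].

**Lemma 5** *If a **WrDJ**-learner for $\mathcal L$ returns to $B$ on $\gamma$, then no member of $\mathcal L$ other than $B$ contains $\mathrm{content}(\gamma)$.*

**Proof.** Such a member would have a text beginning with $\gamma$, and on that text the return is forbidden. ∎

## 4 Explanatory Learning

Given a learner $\mathbf M$, put $V_\alpha=\mathrm{content}(\alpha)\cup W_{\mathbf M(\alpha)}$. Call $\alpha$ *sound* if $\mathbf M(\alpha\tau)=\mathbf M(\alpha)$ for all $\tau\in\mathrm{SEG}(V_\alpha)$. The set of unsound sequences is r.e. We first confine all returns to sets of a very special form.

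**Lemma 6** *Suppose $\mathbf M$ **TxtEx**-identifies $\mathcal L$, and let $c\in\mathcal N$. Then $\mathcal L$ has a **TxtEx**-learner $\mathbf M'$ such that, whenever $\mathbf M'$ returns to $B$ on a text for $L$,*
$$B=I_k=V_\beta\quad\text{for some }k\ge c\text{ and some sound }\beta\in\mathrm{SEG}(L).$$

**Proof.** Enumerate a set $H_\alpha$ as follows. First put in $\mathrm{content}(\alpha)$. Then enumerate $V_\alpha$ while searching for evidence that $\alpha$ is unsound. If the search succeeds, take $j$ greater than $c$ and than every number enumerated so far, fill the set up to $I_{\langle\alpha,j\rangle}$, and stop. Thus $H_\alpha=V_\alpha$ for sound $\alpha$, and distinct unsound sequences give distinct sets. Let $h$ be recursive with $W_{h(\alpha)}=H_\alpha$.

On a text $T$, let $\mathbf M'(T[n])=h(\alpha_n)$, where $\alpha_0=\lambda$ and $\alpha_{n+1}$ is obtained as follows. If some $\tau\le n$ satisfies
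$$\mathrm{content}(\tau)\subseteq\mathrm{content}(T[n])\quad\text{and}\quad\mathbf M(\alpha_n\tau)\ne\mathbf M(\alpha_n),$$
take the least one and let $\alpha_{n+1}=\alpha_n\tau\,T[n]$. Otherwise let $\alpha_{n+1}=\alpha_n$.

Let $T$ be a text for $L\in\mathcal L$. Infinitely many extensions would build a text for $L$ on which $\mathbf M$ changes its grammar infinitely often. So the $\alpha_n$ reach a final value $\alpha\in\mathrm{SEG}(L)$. Every $\tau\in\mathrm{SEG}(L)$ is eventually tested against $\alpha$, and hence satisfies $\mathbf M(\alpha\tau)=\mathbf M(\alpha)$. Since $\mathbf M$ succeeds on $\alpha T$, we get $V_\alpha=W_{\mathbf M(\alpha)}=L$. So $\alpha$ is sound, and $\mathbf M'$ converges to a grammar for $H_\alpha=L$.

Now suppose $\mathbf M'$ returns to $B$. Then $B=H_\alpha=H_\beta$ for two members $\alpha\subset\beta$ of the chain $(\alpha_n)$. The sequence $\tau$ that caused $\alpha$ to be extended occurs in $\beta$, so $\mathrm{content}(\tau)\subseteq H_\beta=H_\alpha$. If $\alpha$ were sound, then $H_\alpha=V_\alpha$, and $\tau$ would contradict soundness. Hence $\alpha$ is unsound and $B=I_k$ for some $k\ge c$. No other unsound sequence gives this set, so $\beta$ is sound and $B=V_\beta$. ∎

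To exclude the remaining returns, it is enough to reserve a grammar.

**Lemma 7** *Let $\mathcal L\in\mathbf{TxtEx}$. Suppose $A$ is a finite set, $L_0$ is a language, and no member of $\mathcal L$ other than $L_0$ contains $A$. Then $\mathcal L\in\mathbf{DecEx}$.*

**Proof.** Let $\mathbf M_0$ **TxtEx**-identify $\mathcal L$, and let $W_i=L_0$. The learner
$$\mathbf M(\sigma)=\begin{cases}\mathrm{pad}(i,1),&\text{if }A\subseteq\mathrm{content}(\sigma);\\ \mathrm{pad}(\mathbf M_0(\sigma),0),&\text{otherwise}\end{cases}$$
also **TxtEx**-identifies $\mathcal L$. Apply Lemma 6 to it, with $c$ so large that $A\subseteq I_k\ne L_0$ for all $k\ge c$.

Suppose $\mathbf M'$ returns to $I_k=V_\beta$ on a text for $L\in\mathcal L$. Let $\tau$ list $A$. Soundness gives $\mathbf M(\beta)=\mathbf M(\beta\tau)=\mathrm{pad}(i,1)$, so $A\subseteq\mathrm{content}(\beta)\subseteq L$. Therefore $L=L_0$ and $I_k=\mathrm{content}(\beta)\cup L_0=L_0$, contrary to the choice of $c$. ∎

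**Theorem 8** **WrDEx** = **DecEx**.

**Proof.** Take a **WrDEx**-learner for $\mathcal L$. If it never returns, it is decisive. If it returns to $B$ on some $\gamma$, then by Lemma 5 we can apply Lemma 7 with $A=\mathrm{content}(\gamma)$ and $L_0=B$. ∎

The same construction handles overinclusive conjectures.

**Theorem 9** **OIDEx** = **TxtEx**.

**Proof.** Let $\mathbf M_0$ **TxtEx**-identify $\mathcal L$. If $\mathcal N\in\mathcal L$, take a locking sequence $\alpha$ for $\mathcal N$. Since $\mathbf M_0$ conjectures $\mathcal N$ on every extension of $\alpha$, no other member of $\mathcal L$ contains $\mathrm{content}(\alpha)$. So Lemma 7 applies.

Suppose $\mathcal N\notin\mathcal L$, and let $i_k$ be a grammar for $I_k$ computed from $k$. Put $\mathbf M(\sigma)=\mathrm{pad}(i_k,1)$ if $\mathrm{content}(\sigma)=I_k$ for some $k$, and $\mathbf M(\sigma)=\mathrm{pad}(\mathbf M_0(\sigma),0)$ otherwise. On a text for some $I_k$ the first clause eventually always applies, and on a text for any other member of $\mathcal L$ the second does. So $\mathbf M$ **TxtEx**-identifies $\mathcal L$.

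Apply Lemma 6 with $c=0$. Suppose $\mathbf M'$ returns to $I_k=V_\beta$ on a text for $L$, and let $\tau$ list $I_k$. Soundness gives $\mathbf M(\beta)=\mathbf M(\beta\tau)=\mathrm{pad}(i_k,1)$. Hence $I_k=\mathrm{content}(\beta)\subseteq L$. ∎

## 5 Behaviourally Correct Learning

We begin with the necessity of returning to wrong conjectures.

**Theorem 10** **TxtEx** ⊈ **WrDBc**.

**Proof.** For $L\ne\mathcal N$, let $\mathrm{id}(L)$ be the least number not in $L$, and let $\mathrm{id}(\mathcal N)=\infty$. For each pair $(e,n)$ with $2e<n$, search effectively for a $\sigma$ such that $\varphi_e(\sigma)$ is defined and
$$I_n\subseteq\mathrm{content}(\sigma)\subset W_{\varphi_e(\sigma)}.$$
This condition is r.e. For the first $\sigma$ found, if any, put $F_{e,n}=\mathrm{content}(\sigma)$ and $G_{e,n}=W_{\varphi_e(\sigma)}$.

Say that $e$ *claims* the number $x$ if some $G_{e,n}$ exists and has id $x$. This forces $2e<n\le x$, so the oracle $K$ can find all claims to $x$. Treat $x=0,1,2,\ldots$ in turn.

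- If $x$ is claimed by some $e$ that has not yet received a number, give $x$ to the least such $e$. Let $A_x=G_{e,n}$ for the least $n$ witnessing the claim.
- Otherwise let $A_x=\mathcal N-\{x\}$.

Let $\mathcal L$ consist of all the $A_x$ and all the $F_{e,n}$ that exist. In both cases $\mathrm{id}(A_x)=x$. Of the numbers $0,\ldots,2k$, at most $k$ are given away, since only indices $e<k$ can claim them. So $\mathcal L$ contains $\mathcal N-\{x\}$ for infinitely many $x$.

**Claim 11** $\mathcal L\in\mathbf{TxtEx}$.

*Proof.* A grammar for $A_x$ is computable from $x$ with oracle $K$, so it is the limit of a recursive approximation $a_s(x)$. On input $\sigma$ with content $D$, output a canonical grammar for $D$ if $D$ appears within $|\sigma|$ steps of a fixed enumeration of the finite sets $F_{e,n}$. Otherwise output $a_{|\sigma|}(\mathrm{id}(D))$.

If the target is some $F_{e,n}$, the first clause eventually always applies and is correct. Otherwise the target is some $A_x$, and eventually $\mathrm{id}(D)=x$. Only finitely many $F_{e,n}$ have id $x$, because this requires $2e<n\le x$. None of them is the target, so $D$ eventually differs from all of them. The learner then converges to $\lim_s a_s(x)$.

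**Claim 12** $\mathcal L\notin\mathbf{WrDBc}$.

*Proof.* Suppose $\mathbf M$ is a **WrDBc**-learner for $\mathcal L$. Every finite set lies in infinitely many members $\mathcal N-\{x\}$ of $\mathcal L$. By Lemma 5, $\mathbf M$ therefore never returns on any sequence.

It follows that there is a $\rho$ on no extension of which $\mathbf M$ conjectures $\mathcal N$. If $\mathbf M$ never conjectures $\mathcal N$, take $\rho=\lambda$. Otherwise take a sequence on which it does, and extend it until $\mathbf M$ conjectures some $\mathcal N-\{x\}\in\mathcal L$. By padding, choose $e$ greater than every number in $\rho$ such that $\varphi_e(\sigma)=\mathbf M(\rho\sigma)$ for all $\sigma$.

For each $n>2e$ the search for $(e,n)$ succeeds: any sufficiently long prefix of a text for some $\mathcal N-\{x\}\in\mathcal L$ with $x\ge n$ meets its condition. By the choice of $\rho$, we have $n\le\mathrm{id}(G_{e,n})<\infty$. Thus $e$ claims infinitely many numbers. At most $e$ of them go to smaller indices, so $e$ receives one. Hence, for some $n$, both sets $F_{e,n}\subset G_{e,n}$ belong to $\mathcal L$.

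Let $\sigma$ be the sequence found for $(e,n)$. Since $\mathrm{content}(\rho)\subseteq I_n$, the sequence $\rho\sigma$ has content $F_{e,n}$. On it, $\mathbf M$ conjectures $G_{e,n}$. Continue with a text for $F_{e,n}$ until $\mathbf M$ conjectures $F_{e,n}$, and then with a text for $G_{e,n}$ until it conjectures $G_{e,n}$. This is a return, a contradiction.

The two claims prove the theorem. ∎

**Corollary 13** **WrDEx** ⊂ **TxtEx** *and* **WrDBc** ⊂ **TxtBc**.

We turn to overinclusive conjectures. A text need not begin with a locking sequence, but a vote among the learner's conjectures removes this difficulty.

**Lemma 14** *Let $\mathcal L\in\mathbf{TxtBc}$. There are uniformly r.e. sets $U_\sigma\supseteq\mathrm{content}(\sigma)$ such that every text for any $L\in\mathcal L$ has a prefix $\sigma_0$ with $U_\sigma=L$ for all $\sigma\in\mathrm{SEG}(L)$ extending $\sigma_0$.*

**Proof.** Let $\mathbf M$ **TxtBc**-identify $\mathcal L$. Given $\sigma$, form one *jury* for each $\alpha\le|\sigma|$ with $\mathrm{content}(\alpha)\subseteq\mathrm{content}(\sigma)$. Its members are the sets $W_{\mathbf M(\alpha\rho)}$ with $\rho\subseteq\sigma$. A jury *accepts* $x$ if all its members contain $x$, and *rejects* $x$ if none does. Let
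$$U_\sigma=\mathrm{content}(\sigma)\cup\{x\mid\text{some jury }\alpha\text{ accepts }x\text{ and no jury }\beta<\alpha\text{ rejects }x\}.$$
There are finitely many juries, and both accepting and not rejecting are r.e. conditions. So the $U_\sigma$ are uniformly r.e.

Let $T$ be a text for $L\in\mathcal L$, and let $\alpha^*$ be a locking sequence for $L$. For each of the finitely many $\alpha\le\alpha^*$ in $\mathrm{SEG}(L)$, the sequence $\alpha T$ is a text for $L$. So $W_{\mathbf M(\alpha\rho)}=L$ for some prefix $\rho$ of $T$. Choose a prefix $\sigma_0$ of $T$ that extends all these $\rho$ and is long enough for all these $\alpha$ to have juries.

Let $\sigma\in\mathrm{SEG}(L)$ extend $\sigma_0$. Every jury $\alpha\le\alpha^*$ then has $L$ as a member, and all members of jury $\alpha^*$ equal $L$. If $x\in L$, jury $\alpha^*$ accepts $x$ and no earlier jury rejects it. If $x\notin L$, jury $\alpha^*$ rejects $x$ and no earlier jury accepts it. Hence $U_\sigma=L$. ∎

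**Theorem 15** **OIDBc** = **TxtBc**.

**Proof.** Let $\mathcal L\in\mathbf{TxtBc}$, and take the sets $U_\sigma$ of Lemma 14. Call $\sigma$ *locked* if $U_{\sigma\tau}=U_\sigma$ for all $\tau\in\mathrm{SEG}(U_\sigma)$. In that case each such $\sigma\tau$ is locked too.

Being locked is a $\Pi_2$ property: it has the form $(\forall k)\,Q(\sigma,k)$ with $Q$ r.e. Explicitly, for $k$ coding $(\tau,x,s)$, let $Q(\sigma,k)$ say:

> If within $s$ steps all of $\mathrm{content}(\tau)$ appears in $U_\sigma$, and $x$ appears in $U_\sigma$ or $U_{\sigma\tau}$, then $x\in U_\sigma\cap U_{\sigma\tau}$.

The premise is decidable and the conclusion is r.e.

List $U_\sigma$ effectively without repetitions, beginning with $\mathrm{content}(\sigma)$. On input $\sigma$, the new learner outputs a grammar for the set $H_\sigma$ enumerated as follows.

1. Enumerate $\mathrm{content}(\sigma)$.
2. For $k=0,1,2,\ldots$ in turn, wait until $Q(\sigma,k)$ is confirmed and the list has at least $\langle|\sigma|,k\rangle$ entries. Then enumerate its first $\langle|\sigma|,k\rangle$ entries.

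This definition gives three properties.

(I) $\mathrm{content}(\sigma)\subseteq H_\sigma\subseteq U_\sigma$.

(II) $H_\sigma$ is infinite exactly when $\sigma$ is locked and $U_\sigma$ is infinite, and then $H_\sigma=U_\sigma$.

(III) If $H_\sigma$ is finite, then it equals $\mathrm{content}(\sigma)$ or has size $\langle|\sigma|,k\rangle$ for some $k$.

Let $T$ be a text for $L\in\mathcal L$. By Lemma 14, every sufficiently long prefix $\sigma$ of $T$ is locked and has $U_\sigma=L$. So eventually $H_\sigma=L$, by (II) if $L$ is infinite and by (I) if $L$ is finite.

Now suppose $H_\sigma=H_\gamma=B\ne H_\tau$ for prefixes $\sigma\subset\tau\subset\gamma$ of $T$. If $B$ were infinite, then $\sigma$ would be locked with $U_\sigma=B\supseteq\mathrm{content}(\gamma)$. Then $\tau$ would be locked with $U_\tau=B$, and (II) would give $H_\tau=B$. So $B$ is finite. Its size cannot have both forms $\langle|\sigma|,\cdot\rangle$ and $\langle|\gamma|,\cdot\rangle$. By (III), $B$ is $\mathrm{content}(\sigma)$ or $\mathrm{content}(\gamma)$, and in either case $B\subseteq L$. ∎

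## 6 Summary

We have obtained
$$\mathbf{DecEx}=\mathbf{WrDEx}\subset\mathbf{OIDEx}=\mathbf{TxtEx},\qquad \mathbf{WrDBc}\subset\mathbf{OIDBc}=\mathbf{TxtBc},$$
with a single class witnessing both proper inclusions. Proper supersets of the target are overinclusive, so returns to them can also be avoided [3, Corollaries 23 and 49]. By (I), the conjectures of the learner in Theorem 15 always contain the data seen, which gives [3, Theorem 57] as well. The other results of [3], including those on inverted U-shapes, vacillatory learning and consistent explanatory learning, are not treated here.
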